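# On a short proof of convergence for restarted nonlinear conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Neumaier's convergence theorem for descent methods with an efficient line search and a growth condition on the search directions. The local part of that theorem assumes two restart tests. We show that one of them, the test on line search accuracy, can be deleted together with the estimates that lead to it, because every step that lowers a uniformly convex function is short compared with its initial slope.

If the remaining test is used and the iterates tend to a strong local minimizer near which the gradient is Lipschitz continuous, the function values converge Q-linearly with an explicit factor. The iterates then converge R-linearly, and Q-linearly in the Hessian norm if the Hessian exists at the minimizer. Two examples show that the qualifications on the iterates cannot be dropped.

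**Keywords:** conjugate gradients, efficient line search, restart conditions, global convergence, linear convergence

**MSC Classification:** 90C30

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a continuously differentiable function with gradient $g(x)$, to be minimized by a descent method. Rates of convergence are studied at a *strong local minimizer* $\hat x$ with locally Lipschitz continuous gradient. By this we mean a local minimizer for which there are an open ball $U$ around $\hat x$ and constants $0<\mu\le\gamma$ such that, for all $x,x'\in U$,

$$\|g(x)-g(x')\|_*\le\gamma\|x-x'\|, \tag{1}$$

$$(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2. \tag{2}$$

The norms are specified below; their choice affects only the constants.

Neumaier [3, Theorem 2.1] gave conditions for global convergence and local Q-linear convergence that ask little of the line search, and applied them to a new conjugate gradient method. His proof of the rate combines two restart tests with (1) and (2) to bound the angle between gradient and search direction. It then appeals to a theorem of Warth & Werner [8]. The method was developed further by Neumaier & Azmi [4] and by Neumaier, Kimiaei & Azmi [5], who obtain linear convergence and complexity bounds.

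In Section 2 we prove the theorem of [3] with only one of the two restart tests, without rescaling the search directions, and without quoting any convergence result. The simplification lies in the local part, where one convexity inequality is applied twice, first to the previous step and then to the step to the minimizer. The global part was already very short, and we keep its argument. Since [3] does not say which quantity converges Q-linearly, Section 3 settles this point.

Our detailed comparison is with [3]. We could not consult the full texts of [4, 5]. As we recall it, the proof in [5] follows the same route as [3] and also needs two restart tests. We know of no earlier proof of the theorem that does without the line search accuracy test.

**Notation.** We follow the conventions of [3]. A symmetric positive definite matrix $B$ is fixed, and

$$\|p\|=\sqrt{p^TBp},\qquad \|g\|_*=\sqrt{g^TB^{-1}g},$$

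so that $|g^Tp|\le\|g\|_*\|p\|$. The iterates are $x^0,x^1,\dots$, and we put $f_l=f(x^l)$, $g^l=g(x^l)$ and $\hat f=f(\hat x)$. A symbol without index belongs to iteration $l$. A bar marks iteration $l+1$, and the subscript "old" marks iteration $l-1$.

## 2 The convergence theorem

Each iteration chooses a direction $p$ with $g^Tp<0$ and moves to $\bar x=x+s$, where $s=\alpha p$ and $\alpha>0$. We assume that the iteration does not terminate. A step is a *simplified Newton step* if $p$ is a positive multiple of $-B^{-1}g$. The line search is *efficient* (Warth & Werner [8]) if, for a fixed $\delta>0$, all steps satisfy

$$f-\bar f\ge\delta\,(g^Ts)^2/\|s\|^2. \tag{3}$$

For the rate of convergence, [3] requires that

$$\frac{g^Tp_{\rm old}}{g_{\rm old}^Tp_{\rm old}}\le\eta,\qquad \frac{g^TB^{-1}g_{\rm old}}{g_{\rm old}^TB^{-1}g_{\rm old}}\le\eta'\le\frac12 \tag{4}$$

at all steps other than simplified Newton steps. The first test concerns the accuracy of the last line search, and the second the loss of conjugacy. The following statement is Theorem 2.1 of [3], with the first test removed and the rate made explicit.

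**2.1. Theorem.** *Suppose that the line search is efficient and that, for some $\kappa>0$ and all $l\ge1$,*

$$\frac{p^TBp}{(g^Tp)^2}\le\frac{p_{\rm old}^TBp_{\rm old}}{(g_{\rm old}^Tp_{\rm old})^2}+\frac{\kappa}{g^TB^{-1}g}. \tag{5}$$

*(i) Then $\inf_l\|g^l\|_*=0$ or $\inf_l f_l=-\infty$.*

*(ii) Suppose also that every step $l\ge1$ is a simplified Newton step or satisfies*

$$g^TB^{-1}g_{\rm old}\le\tfrac12\,g_{\rm old}^TB^{-1}g_{\rm old}, \tag{6}$$

*and that the $x^l$ converge to a strong local minimizer $\hat x$ with (1) and (2). Then, for all sufficiently large $l$,*

$$f_{l+1}-\hat f\le q\,(f_l-\hat f),\qquad q:=1-\frac{2\mu\delta}{K}<1,\qquad K:=\kappa+\frac{4\gamma^2}{\mu^2}.$$

*Proof.* In terms of the slope $\sigma:=-g^Tp/\|p\|=-g^Ts/\|s\|>0$, the hypotheses (3) and (5) read

$$f-\bar f\ge\delta\sigma^2,\qquad \frac1{\sigma^2}\le\frac1{\sigma_{\rm old}^2}+\frac{\kappa}{\|g\|_*^2}. \tag{7}$$

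(i) If $\|g^l\|_*\ge\epsilon>0$ for all $l$, then $\sigma_l^{-2}\le\sigma_0^{-2}+l\kappa/\epsilon^2$. By comparison with the harmonic series, $f_0-\inf_l f_l\ge\delta\sum_l\sigma_l^2=\infty$.

(ii) Integrating (2) along a segment gives

$$f(u)-f(u+z)\le-g(u)^Tz-\tfrac\mu2\|z\|^2\qquad\text{for } u,\,u+z\in U. \tag{8}$$

Let $l$ be so large that $x_{\rm old},x\in U$. For $u=x_{\rm old}$ and $z=s_{\rm old}$, the left side of (8) is positive and the right side is $\sigma_{\rm old}\|s_{\rm old}\|-\frac\mu2\|s_{\rm old}\|^2$. Hence $\|s_{\rm old}\|\le2\sigma_{\rm old}/\mu$.

Expanding the square $\|g-g_{\rm old}\|_*^2$ shows that (6) is the first inequality in the chain

$$\|g\|_*\le\|g-g_{\rm old}\|_*\le\gamma\|s_{\rm old}\|\le\frac{2\gamma}{\mu}\,\sigma_{\rm old}. \tag{9}$$

Thus, if (6) holds, (7) and (9) give

$$1/\sigma^2\le K/\|g\|_*^2. \tag{10}$$

This is also true for a simplified Newton step, since then $\sigma=\|g\|_*$, and $K>1$.

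For $u=x$ and $z=\hat x-x$, (8) gives

$$f-\hat f\le\|g\|_*\|z\|-\tfrac\mu2\|z\|^2\le\|g\|_*^2/(2\mu). \tag{11}$$

By (7), (10) and (11),

$$f-\bar f\ \ge\ \delta\sigma^2\ \ge\ \frac\delta K\,\|g\|_*^2\ \ge\ (1-q)(f-\hat f),$$

which is the assertion. □

The ingredients are known. Part (i) is the argument of [3]; the same recurrence and summation are used by Dai & Yuan [2]. The first two inequalities in (9) are also taken from [3]. Bounding a step by its initial slope is a standard device in the analysis of quasi-Newton methods (cf. Byrd, Nocedal & Yuan [1]), and the use of (11) to obtain a linear rate goes back to Polyak [6]. Our contribution is to let the step bound complete the chain (9), where it replaces a hypothesis.

To see what this saves, we recall how [3] continues after the second inequality of (9). It multiplies that estimate by (2), cancels a factor, and rescales so that $g_{\rm old}^Tp_{\rm old}=-1$. This bounds $\|p_{\rm old}\|\,\|g\|_*$ by a multiple of $(g-g_{\rm old})^Tp_{\rm old}$. The latter quantity is then estimated by the first test in (4), which leads to an angle bound, and the rate is quoted from [8]. None of these manipulations is needed above. Inequality (10) is the same kind of angle bound, with cosine at least $K^{-1/2}$, so every consequence drawn from that bound in [3] remains available.

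The shorter route also avoids a sign problem. The first quotient in (4) has a negative denominator, so that test bounds $g^Tp_{\rm old}$ from below, whereas the argument in [3] needs a bound from above. As written, that argument therefore requires a two-sided test. Theorem 2.1 shows that the statement in [3] is correct nevertheless.

Other conjugacy tests need no new proof. If (6) is replaced by

$$\|g\|_*\le\rho\,\|g-g_{\rm old}\|_*$$

with a fixed $\rho\ge1$, the only change is that $K$ becomes $\kappa+4\rho^2\gamma^2/\mu^2$. This covers the test $|g^TB^{-1}g_{\rm old}|\le0.2\,\|g\|_*^2$ of Powell [7], with $\rho^2=5/3$. It also covers the second test in (4) with any $\eta'<1$. Indeed, that test and the Cauchy–Schwarz inequality give $(1-\eta')\|g_{\rm old}\|_*\le\|g-g_{\rm old}\|_*$, so the triangle inequality allows $\rho=1+1/(1-\eta')$.

## 3 Convergence of the iterates

Theorem 2.1 measures the error by $f-\hat f$. We now pass to the distance from $\hat x$.

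**3.1. Corollary.** *Under the assumptions of Theorem 2.1(ii), both $\|x^l-\hat x\|$ and $\|g^l\|_*$ are $O(q^{l/2})$. If, moreover, $f$ is twice differentiable at $\hat x$ with Hessian $H$, then $\|z\|_H:=\sqrt{z^THz}$ is a norm, and*

$$\limsup_{l\to\infty}\frac{\|x^{l+1}-\hat x\|_H}{\|x^l-\hat x\|_H}\le\sqrt q<1.$$

*Proof.* The $f_l$ decrease strictly to $\hat f$, so $x^l\ne\hat x$ and $q>0$. Since $g(\hat x)=0$, (8) with $u=\hat x$ gives $\frac\mu2\|x^l-\hat x\|^2\le f_l-\hat f=O(q^l)$. The bound on the gradients then follows from (1).

If $H$ exists, it is positive definite by (2), and Taylor's formula gives $f_l-\hat f=(\frac12+o(1))\|x^l-\hat x\|_H^2$. Inserting this into Theorem 2.1(ii) proves the last claim. □

Even with both tests (4), the iterates need not converge Q-linearly in the norm given by $B$. If there is no Hessian at $\hat x$, they need not do so in any norm.

**3.2. Examples.** In both examples, $B=I$, $\hat x=0$, $x^{l+2}=x^l/4$ and $p^l=s^l=x^{l+1}-x^l$.

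(a) Let $f(x)=\frac12(x_1^2+16x_2^2)$, $x^0=(0,1)^T$ and $x^1=(2,0)^T$. The Euclidean error doubles at every second step.

(b) Let $n=1$, with $f(x)=x^2$ for $x\ge0$ and $f(x)=x^2/16$ for $x\le0$. Take $x^0=1$ and $x^1=-2$. The error doubles at every second step, whatever the norm.

Both functions satisfy (1) and (2) everywhere, and in both cases $f_{l+1}=f_l/4$. By convexity, the $p^l$ are descent directions. Since $f$ is positively homogeneous of degree two, the quotients

$$\frac{f-\bar f}{\sigma^2},\qquad \frac{\|g\|_*^2}{\sigma^2},\qquad \frac{g^Tp_{\rm old}}{g_{\rm old}^Tp_{\rm old}}$$

have period two in $l$, and the first is positive. Hence (3), (5) and the first test in (4) hold with suitable positive constants $\delta,\kappa,\eta$. The second test holds because $g^Tg_{\rm old}\le0$. Thus all hypotheses of [3, Theorem 2.1] are met.

The Q-linear convergence asserted in [3] must therefore be understood for the function values or, when the Hessian exists, for the iterates in a suitably chosen norm. Theorem 2.1 and Corollary 3.1 prove both.

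## Conclusion

For descent methods with an efficient line search and the growth condition (5), the local convergence theory rests on the chain (9). Near a strong local minimizer with Lipschitz continuous gradient, the conjugacy test can be passed only after a step that is long compared with the new gradient. Such a step can lower $f$ only if its initial slope is large compared with that gradient. Condition (5) carries this bound over to the next direction, and efficiency turns it into a fixed relative decrease of $f-\hat f$. No test on the accuracy of the line search is needed for this.
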